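# THE WORST-CASE TRADE-OFF BETWEEN TIME AND COMMUNICATION IN ASYNCHRONOUS CONTRACTING ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distributed computation of the fixed point of a block-maximum norm contraction, when the processors know bounds on the initial error and on the coupling between components. A synchronous execution sends few messages but may spend most of its time waiting. An asynchronous one never waits but may send arbitrarily many. Let $1/a+1/b=1$. We give an algorithm that stops by a local test and broadcasts at most $b$ times as often as the synchronous iteration, up to rounding. For every pattern of update times and in-order delays, it retains the fraction $1/a$ of the error exponent guaranteed for the unrestricted asynchronous iteration. We prove that, in the worst case over couplings, delays and dimensions, no algorithm based on function evaluations improves on this curve. In the same model, we show that for every irreducible linear coupling with zero diagonal, other than a single cycle, staying within a large enough constant factor of the asynchronous error bound under all delay patterns costs $\Theta(\log^2(1/\epsilon))$ broadcasts per processor at accuracy $\epsilon$.

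**Keywords:** Asynchronous algorithms, fixed point iterations, communication complexity, termination, lower bounds.

## 1. INTRODUCTION

Suppose that $p$ processors seek a fixed point of a contraction $f$, with processor $i$ in charge of the update

$$x_i:=f_i(x_1,\dots,x_p). \tag{1.1}$$

If they proceed *synchronously*, accuracy $\epsilon$ is guaranteed after a number $N_S$ of updates and broadcasts per processor that does not depend on the delays. If they proceed *asynchronously*, updating and broadcasting at every opportunity, it is guaranteed at a time $T_A$ that can be much earlier. However, the number of messages is then governed by the relative speeds of the processors and links, and has no a priori bound. This paper asks how much of the speed of the second method can be obtained at a cost comparable to that of the first.

The question arises from the work of Bertsekas and Tsitsiklis [BT1]. They show that asynchronism improves the convergence rate of monotone and of weakly coupled iterations, and they observe that a fair comparison must account for messages. They equalize the message counts by letting the asynchronous method transmit only when the synchronous one does, which ties all communication to the pace of the synchronous method. They also show that suppressing small changes need not make an asynchronous iteration terminate, and they ask for economical procedures that do.

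We assume that bounds on the coupling and on the initial error are known. Our answer is the curve

$$\frac{T_A}{T}+\frac{N_S}{N}=1, \tag{1.2}$$

where $T$ is the termination time and $N$ is the number of broadcasts per processor. More precisely:

(a) A local rule, using no clocks and no control messages, terminates after at most $\lceil bN_S\rceil$ broadcasts per processor and retains the fraction $1-1/b$ of the asynchronous error exponent. This holds for every pattern of in-order delays. Whenever the asynchronous error bound has an exact geometric rate, the rule attains (1.2) as $\epsilon\to0$. For instance, twice the synchronous communication suffices to finish in twice the asynchronous time.

(b) The right-hand side of (1.2) cannot be replaced by a larger universal constant. This is so even for constant, known delays, and for randomized algorithms with messages of unlimited length, provided that $f$ is accessed through evaluations and the dimension is unrestricted.

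(c) In the same model, some loss is unavoidable for *every* irreducible linear coupling with zero diagonal, other than a cycle. Staying within a suitable constant factor of the asynchronous error bound, for all delay patterns, requires $\Theta(\log^2(1/\epsilon))$ broadcasts per processor, whereas $N_S=\Theta(\log(1/\epsilon))$.

The convergence of asynchronous contracting iterations is classical ([CM], [Ba], [BT2]), and rate estimates for bounded and unbounded delays are given in [FJ]. Savari and Bertsekas [SB] provide protocols that secure termination. Tsitsiklis and Stamoulis [TS] bound the expected number of messages in terms of the running time, under probabilistic assumptions. Hannah and Yin [HY] give conditions under which randomized asynchronous updates are asymptotically as effective as synchronous ones. The trade-offs known for synchronizers [A] concern the overhead of simulating rounds. To our knowledge, none of these works bounds the communication independently of the delays while competing with the asynchronous iteration on each delay pattern, or proves a matching converse.

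Some of our tools are borrowed. Transmitting only after an improvement by a fixed factor is the idea of the approximate Bellman–Ford algorithms of [ABG]; we apply it to error bounds instead of iterates. Lower bounds in terms of the causal order of oracle calls appear in [W]. The serial optimality of $x:=f(x)$ is known in the Euclidean case (see [JR] and its references). Our Lemma 4.1 is close in technique to the serial maximum norm bounds of [DGM], which also clip coordinates and count coordinate–sign pairs.

**Outline of the paper.**

Section 2 sets up the model. Section 3 presents the algorithm, together with a companion result for individual monotone mappings. Section 4 bounds what an arbitrary algorithm can learn from a given pattern of messages. Sections 5 and 6 use this bound to prove (b) and (c).

## 2. THE MODEL AND THE TWO BENCHMARKS.

### 2.1. Gains.

The component $x_i$ lies in $\Re^{n_i}$, which carries a norm $\|\cdot\|_i$; any weights are absorbed in these norms. We write $\mathbf 1$ for a vector of ones. Inequalities and powers of vectors are componentwise.

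A *gain* is a mapping $\Phi:\Re_+^p\to\Re_+^p$ whose components are monotone, positively homogeneous and subadditive, and which satisfies $\Phi(\mathbf 1)\le\alpha\mathbf 1$ for a given $\alpha\in(0,1)$. Throughout, $\lambda=\ln(1/\alpha)$ and $0<\epsilon<1$.

**Assumption 2.1.** The mapping $f$ has a fixed point $x^*$ such that, for all $i$ and $x$,

$$\|f_i(x)-x_i^*\|_i\le\Phi_i\big(\|x_1-x_1^*\|_1,\dots,\|x_p-x_p^*\|_p\big). \tag{2.1}$$

The initial vector is $x(0)=0$, and $\|x_i^*\|_i\le1$ for all $i$.

Let $\mathcal F(\Phi)$ be the class of such mappings, in all dimensions. The second part of the assumption is a normalization, once a bound on the initial error is available. Here are some examples of gains.

(a) The choice $\Phi_i(e)=\alpha\max_je_j$ covers every block-maximum norm contraction, including those that contract only toward $x^*$.

(b) Both weak coupling conditions of [BT1, Section 4] have the form (2.1).

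(c) For $f(x)=Bx+c$, where $|B|$ has spectral radius less than one, we may take $\Phi(e)=|B|e$ after a diagonal scaling.

(d) For discounted dynamic programming, we may take $\Phi_i(e)=\alpha\max_u\sum_jP_{ij}(u)e_j$.

### 2.2. Schedules.

Time is a nonnegative integer. A *schedule* consists of sets $T^i$ of times at which processor $i$ is able to update, and of integers $0\le\tau_j^i(t)\le t$ that are nondecreasing in $t$, with $\tau_i^i(t)=t$. A message sent by $j$ at time $s$ is available to $i$ at time $t$ if and only if $s\le\tau^i_j(t)$. Thus messages arrive in order, and their delays do not depend on the traffic. No bound on the delays is assumed.

For a sequence $z(\cdot)$, we write $z(\tau^i(t))$ for the vector with components $z_j(\tau_j^i(t))$. The *free-running* iteration uses every opportunity to update:

$$x_i(t+1)=f_i\big(x(\tau^i(t))\big)\ \text{ if }t\in T^i,\qquad x_i(t+1)=x_i(t)\ \text{ otherwise}. \tag{2.2}$$

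Let $E(t)$ be generated by (2.2) with $\Phi$ in place of $f$ and with $E(0)=\mathbf 1$. By induction, $\|x_i(t)-x_i^*\|_i\le E_i(t)$.

We will use Lemma 3.1 of [BT1]: if a monotone mapping $g$ is iterated as in (2.2), and $g(z(0))\le z(0)$, then $z(t)$ is nonincreasing. In particular, $E(t)$ is nonincreasing. Our benchmarks are

$$T_A(\epsilon)=\min\{t\mid E(t)\le\epsilon\mathbf 1\},\qquad N_S(\epsilon)=\frac{\ln(1/\epsilon)}{\lambda}.$$

The first is finite whenever the sets $T^i$ are infinite and all $\tau_j^i(t)$ tend to infinity [BT1, Section 2]. The second, rounded up, is the number of synchronous iterations that guarantees accuracy $\epsilon$.

## 3. TERMINATING ALGORITHMS WITH FEW MESSAGES.

### 3.1. Contracting iterations and arbitrary schedules.

Fix $a,b>1$ with $1/a+1/b=1$, and let

$$\theta=\alpha^{1/b},\qquad \bar k=\lceil bN_S(\epsilon)\rceil .$$

Processor $i$ keeps an integer counter $k_i$, initially zero, which travels with $x_i$ in its messages. At each $t\in T^i$, it uses the most recently received counters to compute

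$$y=\Phi_i\big(\theta^{k_1(\tau_1^i(t))},\dots,\theta^{k_p(\tau_p^i(t))}\big),\qquad k'=\max\{k\le\bar k\mid\theta^k\ge y\}.$$

If $k'>k_i(t)$, it performs the update (2.2), sets $k_i(t+1)=k'$, and broadcasts the new pair at time $t+1$. Otherwise it does nothing. It stops when its counter reaches $\bar k$.

We call this the *counter algorithm*. The only part of the gain that processor $i$ needs is $\Phi_i$. The computation of $y$ involves no communication, and we do not count it as an update.

**Proposition 3.1.** For every gain $\Phi$, every $f\in\mathcal F(\Phi)$ and every schedule, the counter algorithm has the following properties.

(a) Each processor updates and broadcasts at most $\lceil bN_S(\epsilon)\rceil$ times.

(b) For all $i$ and $t$,
$$\|x_i(t)-x_i^*\|_i\le\theta^{k_i(t)}\le\big(E_i(t)+\epsilon^a\big)^{1/a}.$$

(c) If $E_i(t)\le(1-\alpha)\epsilon^a$, then processor $i$ has stopped by time $t$, with error at most $\epsilon$. In particular, all processors stop by time $T_A\big((1-\alpha)\epsilon^a\big)$.

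**Proof.** We start with a form of Hölder's inequality.

**Lemma 3.1.** For every $z\ge0$, we have $\Phi_i(z^{1/a})\le\theta\,\Phi_i(z)^{1/a}$.

**Proof of Lemma 3.1.** For any $s>0$, Young's inequality gives $z^{1/a}\le s^{-1/b}z/a+s^{1/a}\mathbf 1/b$. Hence
$$\Phi_i(z^{1/a})\le s^{-1/b}\Phi_i(z)/a+\alpha s^{1/a}/b.$$
Take $s=\Phi_i(z)/\alpha$, or let $s\to0$ if $\Phi_i(z)=0$. **Q.E.D.**

Part (a) holds because every update increases a counter. The first inequality in (b) follows by induction from (2.1), since an update produces an error of at most $y\le\theta^{k'}$.

Put $z_i(t)=\theta^{ak_i(t)}$, and note that $\theta^{\bar k}\le\epsilon<\theta^{\bar k-1}$. We claim that, for all $i$ and $t$,

$$k_i(t)=\bar k\qquad\text{or}\qquad z_i(t)\le E_i(t)+\alpha\epsilon^a. \tag{3.1}$$

Either alternative implies $z_i(t)\le E_i(t)+\epsilon^a$, which is the second inequality in (b).

The claim is true at time 0. Suppose that it holds up to time $t$. Nothing changes for processor $i$ if $t\notin T^i$, so let $t\in T^i$ and $k_i(t+1)<\bar k$. Then $k'\le k_i(t+1)<\bar k$, and the maximality of $k'$ gives $\theta^{k_i(t+1)}\le\theta^{k'}<y/\theta$. By Lemma 3.1 and the induction hypothesis,

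$$z_i(t+1)\le\Phi_i\big(z(\tau^i(t))\big)\le\Phi_i\big(E(\tau^i(t))+\epsilon^a\mathbf 1\big)\le E_i(t+1)+\alpha\epsilon^a .$$

This proves (3.1). Finally, if $k_i(t)<\bar k$, then $z_i(t)>\epsilon^a$, and (3.1) yields $E_i(t)>(1-\alpha)\epsilon^a$. This proves (c). **Q.E.D.**

If $T_A(\epsilon)$ is asymptotically proportional to $\ln(1/\epsilon)$, the algorithm stops by time $(a+o(1))T_A(\epsilon)$, and we obtain the curve (1.2). Note also that we have used contraction only toward $x^*$. The termination result for contractions in [BT1, Section 5.2] needs a Lipschitz condition between all pairs of points, although it does not need a bound on the initial error.

### 3.2. Monotone iterations and constant delays.

Proposition 3.1 competes with the bound $E(t)$, which may be pessimistic for a particular $f$. For monotone mappings and constant delays, the same curve is attainable relative to the *actual* running time, provided that this time is known. The argument is analogous to Brent's scheduling bound [Br].

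**Proposition 3.2.** Let $f$ be monotone, with $\|f(x)-f(x')\|_\infty\le\alpha\|x-x'\|_\infty$ for all $x,x'$. Suppose that $f(x(0))\le x(0)$ and $\|x(0)-x^*\|_\infty\le1$. Let every $T^i$ contain all times, and let $\tau_j^i(t)=\max\{0,t-D_{ij}\}$. Suppose that the free-running iteration has error at most $\epsilon$ at time $T_0\ge1$, and put $k=\lceil N_S(\epsilon)\rceil$ and $\Delta=\lceil(a-1)T_0/k\rceil$. Then the execution $\hat x$ that updates only at times $\Delta-1,2\Delta-1,\dots$ reaches error $2\epsilon$ by time $aT_0$, after at most $bk$ updates per processor.

**Proof.** Both executions are nonincreasing and bounded below by $x^*$. We show by induction on $l$ that

$$\hat x\big(t+l(\Delta-1)\big)\le x(t)+\alpha^l\mathbf 1,\qquad\forall t\ge0.$$

This is clear if $l=0$ or $t=0$. Assume it for $l$, and let $t\ge1$. There is an update time $s$ with $l(\Delta-1)\le s-(t-1)\le(l+1)(\Delta-1)$. For each $j$, either $\tau_j^i(t-1)=0$ or $\tau_j^i(s)\ge\tau^i_j(t-1)+l(\Delta-1)$. It follows that $\hat x(\tau^i(s))\le x(\tau^i(t-1))+\alpha^l\mathbf 1$. Applying $f_i$, we get $\hat x_i(s+1)\le x_i(t)+\alpha^{l+1}\mathbf 1$. Since $\hat x$ is nonincreasing, the induction is complete.

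The error is therefore at most $2\epsilon$ at time $T_0+k(\Delta-1)\le aT_0$. The number of updates until then is at most $T_0/\Delta+k\le k/(a-1)+k=bk$. **Q.E.D.**

## 4. THE LIMITS OF ARBITRARY ALGORITHMS.

We now drop the requirement that the processors execute (1.1). In a general *algorithm*, each time step $t$ has three stages.

(i) A processor may *transmit*, that is, send arbitrary messages to any set of processors.

(ii) It receives the messages that the schedule makes available.

(iii) Processor $i$ forms an estimate of $x_i^*$. Then, if $t\in T^i$, it may *evaluate* $f_i$ at one point of its choice.

The actions of a processor are arbitrary measurable functions of the messages it has received, the results of its own evaluations, the time, the entire schedule up to that time, and a common random seed. The algorithm may be designed for a particular gain, dimension and schedule.

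A *release* is a transmission by a processor that has made an evaluation since its previous transmission, or since the start if there was none. The number of releases is at most the number of transmissions, and at most the number of evaluations. A lower bound on releases therefore applies to both communication and computation.

We say that an algorithm *achieves* $(\epsilon,T,N)$ if, for every $f\in\mathcal F(\Phi)$, the following has probability at least $1/2$: all estimates at time $T$ have error at most $\epsilon$, and at most $pN$ releases have occurred in total by that time. If the schedule is random, the probability is also taken over the schedule.

An evaluation is *known* to the processor that makes it. It becomes known to another processor upon receipt of any message whose sender knew it at the time of sending. We assign a *radius* to each evaluation recursively. Let $r_j^i(t)$ be the minimum of 1 and the radii of the evaluations of $f_j$ known to $i$ at the start of stage (iii) of time $t$. An evaluation by $i$ at time $t$ has radius $\Phi_i\big(r_1^i(t),\dots,r_p^i(t)\big)$.

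The radii depend only on the schedule and on the pattern of evaluations and messages. The next lemma shows that no choice of query points or message contents can beat them.

**Lemma 4.1.** Given $\Phi$, $T$ and $\eta>0$, there is a finitely supported distribution on $\mathcal F(\Phi)$ with the following property. For every algorithm, seed and schedule, with probability at least $1-\eta$, the estimate of processor $i$ at time $t$ has error at least $r_i^i(t)$, for all $i$ and all $t\le T$.

**Proof.** Let $\mathcal R\subset(0,1]$ consist of 1 and all positive numbers obtainable from 1 by applications of the functions $\Phi_i$ nested to depth at most $T+1$. This set is finite, and it contains every positive radius that can occur by time $T$.

Give each block the maximum norm and coordinates $(r,k)$, where $r\in\mathcal R$ and $1\le k\le M$. Let $\sigma_{i,r,k}$ be independent uniform signs, and define

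$$x^*_{i,r,k}=r\,\sigma_{i,r,k},\qquad f_{i,r,k}(x)=\sigma_{i,r,k}\max\big\{0,\;r-\Phi_i(e(x))\big\},$$

where $e_j(x)=\|x_j-x_j^*\|_\infty$. Then $f(x^*)=x^*$ and Assumption 2.1 holds.

A *guess* about block $j$, made by $i$ at time $t$, is either the $j$th block of its query point or, when $j=i$, its estimate. Call the guess *lucky* if its distance from $x_j^*$ is less than $r_j^i(t)$. It suffices to show that lucky guesses are unlikely.

The *record* of a run lists who evaluates, and who sends to whom, at each time up to $T$. For each block $z_j$ of each query point, it also lists a coordinate at which $|z_j-x_j^*|$ is largest, and the sign of $x_j^*$ at that coordinate. The number of possible records is bounded by a polynomial in $M$. The record determines all radii. Together with a query point $z$, it also determines $e(z)$.

Fix a record and one of the guesses in it, say about block $j$, by $i$ at time $t$. Put $r=r_j^i(t)$. Consider the event that the run has this record, that this guess is lucky, and that no guess at an earlier time is lucky. On this event $r\in\mathcal R$, and the coordinates $(r,1),\dots,(r,M)$ of the guess have the signs $\sigma_{j,r,1},\dots,\sigma_{j,r,M}$. Call these $M$ signs *hidden*.

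On the same event, the guess can be reconstructed from the record and the signs that are not hidden. To do so, go through the evaluations known to $i$ at time $t$ in chronological order. The query point $z$ of each is determined by the record and by results already reconstructed, and hence so is $e(z)$. The result of the evaluation can involve the hidden signs only if it is an evaluation of $f_j$. In that case its radius is at least $r$. Since no block of $z$ was lucky, we have $\Phi_j(e(z))\ge r$, and the coordinates carrying the hidden signs vanish. Thus all these results are reconstructed, and so is the guess.

The event therefore forces the hidden signs to equal a fixed function of the other signs, and it has probability at most $2^{-M}$. Summing over records and guesses gives a bound that tends to zero as $M\to\infty$. **Q.E.D.**

A first consequence justifies the benchmark $T_A$. Say that a schedule has *no shortcuts* if $\tau_j^k(s-1)\le\tau_j^i(t)$ whenever $1\le s\le\tau_k^i(t)$. This means that a relayed message never overtakes a direct one.

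**Proposition 4.1.** Suppose that the schedule has no shortcuts. For every algorithm, every $T$ and every $\eta>0$, there is some $f\in\mathcal F(\Phi)$ for which, with probability at least $1-\eta$, the error of processor $i$ at time $t$ is at least $E_i(t)$ for all $i$ and $t\le T$.

**Proof.** By induction along chains of messages, an evaluation of $f_j$ that is known to $i$ at time $t$ was made at some time $s<\tau_j^i(t)$. Since $E$ is nonincreasing, an induction on time then shows that its radius is at least $E_j(s+1)$, and that $r_j^i(t)\ge E_j(\tau_j^i(t))$. Apply Lemma 4.1 and average over the seed. **Q.E.D.**

Thus, on each such schedule and at each time, the free-running iteration has the smallest possible worst-case error.

High dimension serves only to rule out algorithms unlike (1.1). If the scalar iteration $x:=\Phi(x)$ is started at $\mathbf 1$, and some updates and messages are omitted, then its errors are at least the radii. The lower bounds below therefore hold for such executions as well.

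## 5. OPTIMALITY OF THE TRADE-OFF.

**Proposition 5.1.** For every $\eta>0$, there exist $p$, $\alpha$, a gain with $\Phi(\mathbf 1)=\alpha\mathbf 1$, and a schedule with constant delays, such that:

(a) $T_A(\epsilon)=\rho^{-1}\ln(1/\epsilon)+O(1)$ for some $\rho>0$.

(b) For all sufficiently small $\epsilon$, every algorithm that achieves $(\epsilon,T,N)$ satisfies

$$\frac{T_A(\epsilon)}{T}+\frac{N_S(\epsilon)}{N}\le1+\eta .$$

**Proof.** Choose $\beta\in(0,1)$ with $(1+\beta)^2/(1-\beta)<1+\eta$. Then choose integers $S>5/\beta^2$ and $q\ge2$ so that $p=q+S$ satisfies $p\le(1+\beta)(q-1)$. Processors $1,\dots,q$ form the *core*, and processors $q+1,\dots,q+S$ are *satellites*. Let

$$\Phi_i(e)=\alpha\Big[(1-\beta)\max_{j\le q}e_j+\frac\beta S\sum_{d=1}^Se_{q+d}\Big],\quad i\le q,\qquad\qquad\Phi_{q+d}(e)=\alpha\max_{j\le q}e_j .$$

Every processor can update at all times. Messages from the core have no delay. Messages from satellite $q+d$ have delay $d$, that is, $\tau^i_{q+d}(t)=\max\{0,t-d\}$ for $i\ne q+d$.

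Let $\rho>0$ be the solution of

$$\alpha(1-\beta)e^{\rho}+\frac{\alpha^2\beta}{S}\sum_{d=1}^Se^{\rho(d+2)}=1 .$$

The sequence equal to $e^{-\rho t}$ on the core and to $\alpha e^{-\rho(t-1)}$ on the satellites satisfies the recursion of $E(t)$ for $t\ge S$. By monotonicity and homogeneity, $E(t)$ lies between two positive multiples of this sequence. This proves (a).

Implicit differentiation shows that, as $\alpha\to1$,

$$\frac\rho\lambda\to\frac{1+\beta}{1+\beta(S+3)/2}.$$

The limit exceeds $2/(\beta S)$ because $\beta^2S>2+3\beta$. We fix $\alpha$ so close to 1 that

$$\rho\ge\frac{2\lambda}{\beta S}. \tag{5.1}$$

Now suppose that an algorithm achieves $(\epsilon,T,N)$. By Lemma 4.1, it has a run with at most $pN$ releases by time $T$ and with $r_1^1(T)\le\epsilon$. We fix this run and divide it into phases.

Let $t_0=0$. Let $t_k$ be the first time $t$ such that at least $q-1$ different core processors have made releases during $(t_{k-1},t]$, or let $t_k=T$ if there is no such $t\le T$. The construction ends with $t_n=T$, where

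$$n\le1+\frac{pN}{q-1}\le1+(1+\beta)N. \tag{5.2}$$

Define the *level* of an evaluation as minus the logarithm of its radius. Let $h_k$ be the largest level of a core evaluation made before time $t_k$, or zero if there is none. Put

$$\delta_k=h_k-h_{k-1}\ge0,\qquad h(t)=\sum_{k\ge1:\,t_k\le t}\delta_k,\qquad H=h_n\ge\ln(1/\epsilon).$$

Let $t_{k-1}\le t<t_k$. At least two core processors have made no release during $(t_{k-1},t]$. For any processor $i$, one of these two is some $j\ne i$, and every evaluation of $f_j$ known to $i$ at time $t$ was made before $t_{k-1}$. Hence

$$\max_{j\le q}r_j^i(t)\ge e^{-h_{k-1}}=e^{-h(t)}.$$

It follows that a satellite evaluation at time $t$ has level at most $\lambda+h(t)$. Every message from satellite $q+d$ takes $d$ time units, so $r^i_{q+d}(t)\ge e^{-\lambda-h(t-d)}$ for each core processor $i$. Applying the arithmetic–geometric mean inequality to $\Phi_i$, and using the fact that $h$ is nondecreasing, we obtain

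$$h_k\le\lambda+(1-\beta)h_{k-1}+\frac\beta S\sum_{d=1}^S\big(\lambda+h(t_k-d)\big). \tag{5.3}$$

Let $w_{kl}=\max\{0,\,1-|t_k-t_l|/S\}$. Then

$$\frac1S\sum_{d=1}^Sh(t_k-d)=h_k-\sum_{l\le k}w_{kl}\delta_l,$$

and (5.3) becomes

$$(1-\beta)\delta_k+\beta\sum_{l\le k}w_{kl}\delta_l\le(1+\beta)\lambda .$$

We multiply by $\delta_k$, sum over $k$, and use the symmetry of $w$, to obtain

$$(1-\beta)\sum_k\delta_k^2+\frac\beta2\sum_{k,l}w_{kl}\delta_k\delta_l\le(1+\beta)\lambda H. \tag{5.4}$$

The first sum is large when there are few phases, and the second when there is little time. Indeed, the Schwarz inequality gives $\sum_k\delta_k^2\ge H^2/n$. For the second sum, note that $Sw_{kl}$ is the number of intervals $V$ of $S$ consecutive integers that contain both $t_k$ and $t_l$. Each $t_k$ lies in $S$ such intervals, and fewer than $T+S$ of them meet $\{1,\dots,T\}$. Thus

$$\sum_{k,l}w_{kl}\delta_k\delta_l=\frac1S\sum_V\Big(\sum_{k:\,t_k\in V}\delta_k\Big)^2\ge\frac{SH^2}{T+S}.$$

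We substitute these bounds in (5.4), divide by $\lambda H$, and use (5.1), (5.2) and $H\ge\ln(1/\epsilon)$. The result is

$$\frac{(1-\beta)N_S(\epsilon)}{1+(1+\beta)N}+\frac{\rho^{-1}\ln(1/\epsilon)}{T+S}\le1+\beta .$$

This forces both $N$ and $T$ to grow at least in proportion to $\ln(1/\epsilon)$ as $\epsilon\to0$. In view of (a), we conclude that

$$\frac{T_A(\epsilon)}T+\frac{N_S(\epsilon)}N\le\frac{(1+\beta)^2}{1-\beta}+o(1),$$

uniformly over algorithms, and (b) follows. **Q.E.D.**

Propositions 3.1 and 5.1 identify the worst-case frontier. Consider all gains and schedules for which $T_A(\epsilon)$ is asymptotically proportional to $\ln(1/\epsilon)$. Time $(a+o(1))T_A$ and communication $(b+o(1))N_S$ can be guaranteed together, on all of them, if and only if $1/a+1/b\le1$.

## 6. THE COST OF KEEPING PACE WITH THE FREE-RUNNING ITERATION.

The gain of Section 5 was built for the purpose. We now show that a loss of the same order in the exponent occurs for ordinary Jacobi matrices, as soon as the delays are slightly unpredictable.

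**Assumption 6.1.** We have $\Phi(e)=Ae$, where $A$ is nonnegative and irreducible, has zero diagonal, and has all row sums equal to $\alpha$. Some row of $A$ has at least two positive entries.

The condition on the row sums is obtained by scaling with the Perron eigenvector. The last condition excludes only the case where the graph of $A$ is a single cycle.

**Proposition 6.1.** Under Assumption 6.1, there is a constant $c>0$, depending only on $A$, with the following property. For every integer $K\ge20p$, there are a time $T$ and a random schedule such that $E(T)\le\alpha^{K-1}\mathbf 1$ always, while every algorithm that achieves $(\epsilon,T,N)$ satisfies

$$\epsilon\ge\alpha^{K+3}\exp\Big(\frac{cK^2}{K+N}\Big).$$

**Proof.** We first construct delays whose fluctuations leave the free-running rate unchanged. We then show that these fluctuations prevent a processor from having fresh values on two links at once.

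*Step 1: the schedule.* Let $P=A/\alpha$, and let $\kappa$ be half of its smallest positive entry. Call $j$ an *input* of $i$ if $P_{ij}>0$, and call $i$ *branching* if it has at least two inputs. For each branching $i$, select two inputs $j^+$ and $j^-$, and put $Q_{ij^\pm}(u)=P_{ij^\pm}\pm u$. In all other cases put $Q_{ij}(u)=P_{ij}$. Define

$$d_{ij}(u)=1+\frac1\lambda\ln\frac{Q_{ij}(u)}{P_{ij}}$$

if $j$ is an input of $i$, and $d_{ij}(u)=1$ otherwise. Then

$$A_{ij}e^{\lambda d_{ij}(u)}=Q_{ij}(u),\qquad\sum_jQ_{ij}(u)=1. \tag{6.1}$$

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-u_0,u_0]$. Let $u(s)$, $s\ge0$, be the piecewise linear interpolation of the values $u(n/4)=\xi_n$. We take $u_0>0$, depending only on $A$, so small that $Q_{ij}\ge\kappa$ for all inputs, that $|d_{ij}-1|\le1/10$, and that $s-d_{ij}(u(s))$ is always increasing in $s$.

Put $R=3K$ and $T=KR$. Every processor can update at all times, and

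$$\tau_j^i(t)=\max\big\{0,\lfloor t-R\,d_{ij}(u(t/R))\rfloor\big\},\qquad j\ne i.$$

Let $\lambda'=\lambda(1-3/R)$, so that $\lambda'(d+2/R)\le\lambda d$ whenever $d\ge0.9$. We claim that $E_i(t)\le e^{-\lambda't/R}$. If this holds up to time $t$, then (6.1) gives

$$E_i(t+1)\le e^{-\lambda'(t+1)/R}\sum_jA_{ij}e^{\lambda'(d_{ij}+2/R)}\le e^{-\lambda'(t+1)/R}.$$

The claim follows, and in particular $E(T)\le\alpha^{K-1}\mathbf 1$.

*Step 2: an inequality for the radii.* Run the algorithm on the random mapping of Lemma 4.1, with $\eta=1/4$, drawn independently of the schedule. Let the algorithm be idle after time $T$. From now on we use the scaled time $s=t/R$.

For real $s$, let $y_j(s)$ be the minimum of 1 and the radii of the evaluations of $f_j$ made before $s$. Let $\tilde y_j(s)=y_j(s')$, where $s'\le s$ is the latest time that is either a release time of $j$ or a multiple of $1/4$. Both functions are nonincreasing, and $\tilde y_j\ge y_j$.

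Consider an evaluation of $f_j$ that is known to $i\ne j$ at time $s$. If it arrived directly from $j$, then it preceded a release made no later than $s-d_{ij}(u(s))$. If it was relayed, then it was made before $s-1.8$, which is less than $s-d_{ij}(u(s))-1/4$. In either case its radius is at least $\tilde y_j(s-d_{ij}(u(s)))$. Therefore

$$y_i(s)\ge\sum_jA_{ij}\,\tilde y_j\big(s-d_{ij}(u(s))\big),\qquad s\ge0,$$

where we have used the fact that the right-hand side is nonincreasing in $s$ and less than 1.

For a parameter $\gamma>0$, put
$$W_j(s)=\big(e^{\lambda s}y_j(s)\big)^{-\gamma},\qquad \tilde W_j(s)=\big(e^{\lambda s}\tilde y_j(s)\big)^{-\gamma}\le W_j(s).$$
By (6.1) and the arithmetic–geometric mean inequality,

$$W_i(s)\le\prod_j\tilde W_j\big(s-d_{ij}(u(s))\big)^{Q_{ij}(u(s))},\qquad s\ge0. \tag{6.2}$$

*Step 3: a contraction at branching processors.* Let $I_n=[n/4,(n+1)/4)$, and let $\nu_n$ be the total number of releases during $I_n$. For a parameter $m\ge1$, define

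$$G_n=\exp\Big(-\frac1m\sum_{l\le n-2}\nu_l\Big),\qquad\psi_{i,n}=G_n\int_{I_n}W_i(s)\,ds,\qquad Z_{i,n}=\mathbf E[\psi_{i,n}].$$

Let $Z'_{i,n}$ be the maximum of $Z_{j,n'}$ over the inputs $j$ of $i$ and over $n-5\le n'\le n-3$. The letter $C$ stands for constants that depend only on $A$.

**Lemma 6.1.** Let $n\ge0$. If $i$ is not branching, then $Z_{i,n}\le Z'_{i,n}$. If $i$ is branching, then $Z_{i,n}\le C(m/\gamma)^{1-\kappa}Z'_{i,n}$.

**Proof of Lemma 6.1.** If $j$ is the only input of $i$, then (6.2) gives $W_i(s)\le W_j(s-1)$. Since $G_n\le G_{n-4}$, the first assertion follows.

Let $i$ be branching. For each input $j$, put $j'=j^+$ if $j\ne j^+$, and $j'=j^-$ if $j=j^+$. By considering the input with the largest value of $\tilde W_j(s-d_{ij})$, and using $Q_{ij'}\ge\kappa$, we obtain from (6.2)

$$W_i(s)\le\sum_{j\text{ input of }i}\tilde W_j(s-d_{ij})^{1-\kappa}\;\tilde W_{j'}(s-d_{ij'})^{\kappa}.$$

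For $s\in I_n$, all arguments on the right lie in $J=I_{n-5}\cup I_{n-4}\cup I_{n-3}$.

Condition on $f$, on the seed, and on $\xi_0,\dots,\xi_{n-1}$. These determine the run up to time $(n-1)/4$. Hence they determine $G_n$ and the functions $\tilde W_j$ on $J$. For fixed $s\in I_n$, the variable $u(s)$ is a convex combination of $\xi_n$ and $\xi_{n+1}$, so its conditional density is at most $1/u_0$.

The derivative of $d_{ij}(u)-d_{ij'}(u)$ has constant sign and magnitude at least $1/\lambda$. The mapping $(s,u)\mapsto(s-d_{ij}(u),\,s-d_{ij'}(u))$ is therefore one-to-one, with Jacobian at least $1/\lambda$ in magnitude. After this change of variables, the conditional expectation of $\psi_{i,n}$ is at most

$$\frac\lambda{u_0}\sum_{j\text{ input of }i}\Big(G_n^{1-\kappa}\int_J\tilde W_j^{1-\kappa}\Big)\Big(G_n^{\kappa}\int_J\tilde W_{j'}^{\kappa}\Big). \tag{6.3}$$

Fix $n'\in\{n-5,n-4,n-3\}$, and note that $G_n\le G_{n'}e^{-\nu_{n'}/m}$. Hölder's inequality gives

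$$G_n^{1-\kappa}\int_{I_{n'}}\tilde W_j^{1-\kappa}\le\psi_{j,n'}^{1-\kappa}. \tag{6.4}$$

For the other factor we use the scarcity of releases. The interval $I_{n'}$ splits into at most $\nu_{n'}+1$ pieces on which $\tilde y_{j'}$ is constant. On a piece of length $\ell$, the function $\tilde W_{j'}$ has the form $we^{-\gamma\lambda v}$, $0\le v<\ell$. With $z=\min\{\ell,1/(\gamma\lambda)\}$, the integrals over this piece satisfy

$$\int\tilde W_{j'}^\kappa\le\frac{w^\kappa z}\kappa,\qquad\int\tilde W_{j'}\ge\frac{wz}e,\qquad\text{and so}\qquad\int\tilde W_{j'}^\kappa\le C\gamma^{\kappa-1}\Big(\int\tilde W_{j'}\Big)^\kappa .$$

Summing over the pieces, and using Hölder's inequality once more, we get

$$G_n^\kappa\int_{I_{n'}}\tilde W_{j'}^\kappa\le C\Big(\frac{\nu_{n'}+1}{\gamma}\Big)^{1-\kappa}e^{-\kappa\nu_{n'}/m}\,\psi_{j',n'}^\kappa\le C\Big(\frac m\gamma\Big)^{1-\kappa}\psi_{j',n'}^\kappa. \tag{6.5}$$

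The last step uses $m\ge1$ and the inequality $(1+v)e^{-\kappa v}\le1/\kappa$ for $v\ge0$. We now insert (6.4) and (6.5) in (6.3), bound each product $\psi^{1-\kappa}\hat\psi^{\kappa}$ by $\psi+\hat\psi$, and take expectations. **Q.E.D.**

*Step 4: conclusion.* Choose $m=1+5p^2N/(2K)$ and $\gamma=C_1m$. Here $C_1$ depends only on $A$, and is so large that the factor for branching processors in Lemma 6.1 is at most $1/e$.

Starting from $Z_{1,4K}$, apply the lemma repeatedly until the second index is negative. This takes at least $4K/5$ steps, along a path that moves from each processor to one of its inputs. Among any $p$ consecutive processors of this path, at least one is branching. Otherwise there would be a cycle of processors with no inputs outside the cycle and none of them branching, contrary to Assumption 6.1. For $-5\le n<0$ we have $y_j=1$ on $I_n$, and so $Z_{j,n}\le e^{2\gamma\lambda}$. Consequently,

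$$Z_{1,4K}\le\exp\Big(2\gamma\lambda+1-\frac{4K}{5p}\Big).$$

On the other hand, by Lemma 4.1, there is probability at least $1/4$ that $y_1(K)\le\epsilon$ and that at most $pN$ releases occur. Hence

$$Z_{1,4K}\ge\frac1{16}\,e^{-pN/m}\big(e^{\lambda(K+1)}\epsilon\big)^{-\gamma}.$$

We have $pN/m\le2K/(5p)$ and $1+\ln16\le K/(5p)$. Comparing the two bounds gives $\epsilon\ge\alpha^{K+3}\exp\big(K/(5p\gamma)\big)$. Since $\gamma\le C(K+N)/K$, the proposition follows. **Q.E.D.**

With $N=bK$, the proposition says that a fraction of order $1/b$ of the exponent must be lost. This matches Prop. 3.1 up to a constant depending on $A$. It also determines the cost of losing only a constant factor in the error.

**Proposition 6.2.** Let Assumption 6.1 hold, and fix $B\ge2/(1-\alpha)$. Let $N^*(\epsilon)$ be the infimum of those $N$ for which a single algorithm achieves $\big(\epsilon,T_A(\epsilon/B),N\big)$ on every schedule with $T_A(\epsilon/B)<\infty$. Then $N^*(\epsilon)=\Theta\big(\log^2(1/\epsilon)\big)$ as $\epsilon\to0$, with constants depending on $A$ and $B$.

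**Proof.** For the upper bound, use the counter algorithm with $b=1+\log_2(1/\epsilon)$. Then $\epsilon^a=\epsilon/2$. By Prop. 3.1, all processors stop by time $T_A(\epsilon/B)$, after at most $\lceil bN_S(\epsilon)\rceil$ broadcasts each.

For the lower bound, let $K$ be the smallest integer with $\alpha^{K-1}\le\epsilon/B$, and use the random schedule of Prop. 6.1. Then $T_A(\epsilon/B)\le T$ always. The time $T_A(\epsilon/B)$ can be recognized from the past of the schedule, so we may freeze the algorithm at that time. The resulting algorithm achieves $(\epsilon,T,N)$. Since $\alpha^{K+3}>\alpha^5\epsilon/B$, Prop. 6.1 yields $cK^2/(K+N)\le\ln(B/\alpha^5)$. Hence $N=\Omega(K^2)$, and $K$ is of order $\log(1/\epsilon)$. **Q.E.D.**

The exclusion of cycles is necessary. For a cycle, every $E_i(t)$ is a power of $\alpha$. The counter algorithm with $b=1$ then satisfies $\alpha^{k_i(t)}=\max\{E_i(t),\alpha^{\bar k}\}$, and it loses no time at all with $\lceil N_S(\epsilon)\rceil$ broadcasts.

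To summarize, when a gain and an initial error bound are known, any fixed fraction (less than one) of the asynchronous error exponent is available for a constant multiple of the synchronous communication. Under Assumption 6.1, matching the asynchronous error bound to within a constant factor costs one further logarithm. We have not determined the exact frontier for each individual gain, nor what can be achieved under arbitrary delays when no gain is known.
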